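\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Invariant Hyperboxes in Logistic Networks Can Require\\
Exponentially Large Control Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many letters the control alphabet of an $n$-node logistic network must contain
if some hyperbox is to be robustly control invariant.
The letters are arbitrary integers chosen by the designer,
the network matrix is an integer matrix of full row rank,
and the disturbance can push every node in both directions.
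We prove that the worst case is $2^{\Theta(n)}$ letters,
and $\Theta(n^2)$ bits in total when each arc has its own alphabet.
By comparison, $n$ bits suffice to name the control action,
and two letters suffice for an invariant ball.
For matrices with entries in $\{-1,0,1\}$ the worst case is superpolynomial but subexponential:
it lies between $2^{n^{1/5-o(1)}}$ and $2^{O(\sqrt{n\log n})}$.
The exponential lower bound rests on an entropy inequality for the values of a random polynomial
at algebraically independent points.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}

In a logistic network, stocks held at the nodes are moved and transformed by controlled flows
while supplies and demands fluctuate.
Each stock has its own floor and its own capacity, so the acceptable states form a hyperbox.
The flows are often restricted to a finite list of batch sizes, the control alphabet.
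Every entry on this list is a lot size or machine setting that has to be provided,
and the operator would like the list to be short.

Robust control of such networks with analog flows was studied by
Blanchini, Rinaldi and Ukovich \cite{BRU}.
The finite alphabet model is due to Tarraf and Bauso \cite{TB}.
They proved that a robustly control invariant hyperbox exists exactly when,
for each of the $2^n$ closed orthants,
some control vector produces an increment in that orthant whatever the disturbance.
For a single node they also bounded the smallest invariant set \cite{TB2}.
In these works the alphabet is part of the data.

A separate literature measures the information needed to enforce invariance.
It includes feedback and invariance entropy \cite{NEMM,CK},
invariant covers of polytopes \cite{GCXJ},
and, recently, vector quantization of the controls \cite{YTM}.
The quantities studied there count control vectors, sequences of them,
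or the cells on which they are applied.
For hyperboxes in a network disturbed at every node, the criterion of \cite{TB}
already settles the number of control vectors: it is $2^n$, whatever the network.
This says little about the number of \emph{letters} out of which the vectors are built.
It shows only that between $2$ and about $n2^n$ are required.

In this paper we treat the alphabet as a design variable and ask how small it can be.
We assume that the network matrix has full row rank
and that the disturbance takes both signs at every node.
There are two main results.
The first is that the worst case over all integer matrices lies between
$2^{n/100-1}$ and $3n2^{n/2}+1$.
If every arc is given its own alphabet, the worst case number of actuator bits is $\Theta(n^2)$,
although these bits carry a decision of only $n$ bits.
The second is that for matrices with entries in $\{-1,0,1\}$
the worst case is subexponential, yet larger than every polynomial in $n$.
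The lower bounds hold however large the letters and the hyperbox are allowed to be.
They are caused by the corners of the hyperbox:
two letters suffice for large $\ell_\rho$ balls, for every finite $\rho\geq2$.

To our knowledge the question has not been considered before.
The nearest lower bounds concern the magnitude of the integer weights
of a threshold gate \cite{Hastad,AV}.
Magnitude does not control the number of distinct values,
since an alphabet may have few letters on widely different scales.
We instead build networks in which many control vectors are forced
to lie close to a linear code, at every scale,
and then show that such vectors cannot share many coordinates.
The second step follows the approach to list recovery of
Brakensiek, Chen, Dhar and Zhang \cite{BCDZ},
which combines subspace designs \cite{GK} with a discrete Brascamp--Lieb inequality \cite{CDKSY}.
Their results for unfolded codes are stated for lists of constant size.
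We need exponentially large lists, and we prove the corresponding estimate
for generic real Reed--Solomon codes.

{\it Organization:}
Section \ref{Sec:Problem} formulates the questions and Section \ref{Sec:Main} gives the answers.
The proofs occupy Section \ref{Sec:Derivation}.
Section \ref{Sec:Discussion} relates the results to neighboring problems,
Section \ref{Sec:Examples} works out two examples,
and Section \ref{Sec:Conclusions} lists what remains open.

{\it Notation:}
Components of a vector are written $x_i$ or $[x]_i$, and $\mathbf{1}$ is the all-ones vector.
Unless marked otherwise, $\|\cdot\|$ is the maximum norm and logarithms are to base $2$.
$H$ is Shannon entropy.
$\mathcal{P}_k$ is the space of real polynomials of degree less than $k$ in a variable $\xi$.
A matrix has \emph{unit coefficients} if its entries lie in $\{-1,0,1\}$.

\section{Problem Setup}
\label{Sec:Problem}

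\subsection{Problem Statement}

Following \cite{TB}, a network with $n$ nodes and $m$ arcs evolves according to
\begin{equation}
\label{Eq:Dynamics}
x(t+1)=x(t)+Bu(t)-Dw(t),\qquad x(t)\in\R^n,\quad u(t)\in\U^m,\quad w(t)\in\W^p .
\end{equation}
Here $B$ and $D$ are integer matrices, and $\U$ and $\W$ are finite sets of integers.

\begin{definition}
A set $X\subset\R^n$ is robustly control invariant if for every $x\in X$
there is a $u\in\U^m$ with $x+Bu-Dw\in X$ for all $w\in\W^p$.
It is robustly globally attractive if some state feedback brings every initial state
into $X$ in finite time under every disturbance.
A hyperbox is a set $[0,x_1^+]\times\dots\times[0,x_n^+]$ with all $x_i^+>0$.
\end{definition}

We use Theorems 1 and 2 of \cite{TB} in the following form.
A robustly control invariant hyperbox exists if and only if
for every $z\in\{-1,1\}^n$ there is a $u\in\U^m$ with
\begin{equation}
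\label{Eq:TB}
z_i[Bu-Dw]_i\geq0\qquad\text{for all } i \text{ and all } w\in\W^p .
\end{equation}
If all these inequalities can be made strict,
some hyperbox is both robustly control invariant and robustly globally attractive.
The proofs in \cite{TB} apply without change
when $\U^m$ is replaced by a product $\U_1\times\dots\times\U_m$.

We fix $B$, $D$ and $\W$ and make two standing assumptions:
\begin{itemize}
\item[(A1)] $B$ has rank $n$.
\item[(A2)] For each $i$, $[Dw]_i$ takes both positive and negative values on $\W^p$.
\end{itemize}

{\bf Question 1:} How many letters can be needed in an alphabet $\U$
that admits a robustly control invariant hyperbox?
\smallskip

{\bf Question 2:} Do polynomially many letters suffice when $B$ has unit coefficients?

\subsection{Relevance of the Problem Statement}

Assumption (A2) says that no stock is free of uncertainty.
It is already met by one binary disturbance, with $p=1$, $D=\mathbf{1}$ and $\W=\{-1,1\}$.
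Given (A2), condition (\ref{Eq:TB}) forces the range of $B$ to meet every open orthant,
so (A1) is necessary for any alphabet to work.

We place no restriction on the letters, which may be negative, large and unevenly spaced,
or on the size of the hyperbox.
A lower bound in this setting therefore cannot be avoided by adding flow capacity or storage.
Question 2 separates the effect of large conversion ratios in the production processes
from the effect of the way the processes are interconnected.

\section{Main Results}
\label{Sec:Main}

Call a set $\mathcal{S}\subset\R^m$ \emph{sign complete} for $B$
if for every $z\in\{-1,1\}^n$ some $u\in\mathcal{S}$ satisfies $z_i[Bu]_i>0$ for all $i$.
Letting the alphabets range over finite subsets of $\R$, put
\begin{align*}
\lambda(B)&=\min\big\{|\U| : \U^m \text{ is sign complete for } B\big\},\\
\beta(B)&=\min\Big\{\sum_{j=1}^m\log|\U_j| :
\U_1\times\dots\times\U_m \text{ is sign complete for } B\Big\}.
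\end{align*}
By (A2), condition (\ref{Eq:TB}) implies sign completeness.
Conversely, sign completeness survives a small perturbation of the letters,
so we may take them rational.
Multiplying them by a large multiple of their common denominator
gives integer letters for which (\ref{Eq:TB}) holds strictly.
Thus $\lambda(B)$ is exactly the least size of an integer alphabet
that admits a robustly control invariant hyperbox.
It does not depend on $D$ and $\W$, and it is unchanged if attractivity is required as well.
In the same way, $\beta(B)$ is the least total number of actuator bits
when each arc has its own alphabet.

The first result answers Question 1 up to a constant factor in the exponent.

\begin{theorem}
\label{Thm:General}
Let $n\geq1$.
\begin{enumerate}
\item[(a)] Every $B\in\Z^{n\times m}$ of rank $n$ satisfies
\[
\lambda(B)\leq 3n\,2^{n/2}+1,\qquad \beta(B)\leq n(n+1)/2 .
\]
\item[(b)] There is a nonsingular $B\in\Z^{n\times n}$ with
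\[
\lambda(B)\geq 2^{n/100-1},\qquad \beta(B)\geq 8\lfloor n/56\rfloor^2 .
\]
\end{enumerate}
\end{theorem}

The second result answers Question 2 in the negative,
while showing that bounded coefficients do rule out exponential growth.

\begin{theorem}
\label{Thm:Unit}
There is an absolute constant $c>0$ such that the following holds for all $n\geq2$.
\begin{enumerate}
\item[(a)] If $B\in\Z^{n\times m}$ has rank $n$ and entries of absolute value at most $\Delta$, then
\[
\lambda(B)\leq 4n^3\Delta\cdot 4^{\sqrt{n\log(\Delta\sqrt n)}}+1 .
\]
For unit coefficients this reads $\lambda(B)\leq4n^3\,2^{\sqrt{2n\log n}}+1$.
\item[(b)] There is a nonsingular $B\in\{-1,0,1\}^{n\times n}$ with
\[
\log\lambda(B)\geq c\,\big(n/\log^2n\big)^{1/5}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The matrices of Theorem \ref{Thm:General}(b) come from a compactness argument,
and we give no bound on their entries.
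Theorem \ref{Thm:Unit}(a) shows that some of these entries have to be exponential in $n$.
The matrices of Theorem \ref{Thm:Unit}(b) are explicit.
In both constructions an arc may involve many nodes.
\end{remark}

\section{Derivation of the Main Results}
\label{Sec:Derivation}

\subsection{Construction of Small Alphabets}

For the upper bounds it is enough to treat nonsingular square matrices.
In general we keep $n$ independent columns and assign the letter $0$ to the other arcs,
which costs at most one letter and no bits.

\begin{lemma}
\label{Lemma:Upper}
If $B\in\Z^{n\times n}$ is nonsingular,
then $\beta(B)\leq n(n+1)/2$ and $\lambda(B)\leq n2^{(n+3)/2}$.
\end{lemma}

\begin{proof}
Let $K_i=\{v\in\R^n : [Bv]_i=1,\ [Bv]_l=0 \text{ for } l>i\}$.
Choose any $v^i\in K_i$ and set
\[
u(z)=\sum_{i=1}^n z_i\,\delta^i v^i .
\]
Then $[Bu(z)]_l=\delta^l(z_l+O(\delta))$,
so these vectors form a sign complete set for small $\delta>0$.
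If $r_j$ of the vectors $v^i$ are nonzero in position $j$,
then $[u(z)]_j$ takes at most $2^{r_j}$ values.
It remains to make the $r_j$ small.

Let $a^i\in K_i$ have its last nonzero position $\sigma(i)$ as small as possible.
If $l<i$ and $\sigma(l)=\sigma(i)$, subtracting a multiple of $a^l$ from $a^i$
would decrease $\sigma(i)$ without leaving $K_i$.
Hence $\sigma$ is a permutation.
The choice $v^i=a^i$ gives $r_j\leq n-j+1$, which proves the bound on $\beta(B)$.

Similarly, let $b^i\in K_i$ have its first nonzero position $\tau(i)$ as large as possible.
Then $\tau$ is a permutation too.
Match $\sigma^{-1}(n)$ with $\sigma^{-1}(n-1)$, then $\sigma^{-1}(n-2)$ with $\sigma^{-1}(n-3)$,
and so on.
In a second matching, pair $\tau^{-1}(1)$ with $\tau^{-1}(2)$,
then $\tau^{-1}(3)$ with $\tau^{-1}(4)$, and so on.
The union of two matchings is bipartite (the usual way of balancing two permutations).
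Take $v^i=a^i$ on one side of the bipartition and $v^i=b^i$ on the other. Then
\[
r_j\leq\lceil (n-j+1)/2\rceil+\lceil j/2\rceil\leq (n+3)/2 ,
\]
and we let $\U$ consist of all values of all $n$ coordinates.
\end{proof}

When the coefficients are bounded, only a few nodes need to be handled on a separate scale.

\begin{lemma}
\label{Lemma:UpperBounded}
Let $B\in\Z^{n\times n}$ be nonsingular with entries of absolute value at most $\Delta$,
and put $R=\Delta\sqrt n$.
Then $\lambda(B)\leq 4n^3\Delta\,2^{k-1}R^{n/k}$ for every integer $k\geq1$.
\end{lemma}

\begin{proof}
We first find a set $S$ of more than $n-k$ rows,
each at Euclidean distance at least $R^{-n/k}$ from the span of the other rows in $S$.
If $k>n$, take $S=\emptyset$.
Otherwise let $\nu_s$ be the largest $s$-dimensional volume of a parallelepiped
spanned by $s$ rows, with $\nu_0=1$.
We have $\nu_n=|\det B|\geq1$ and $\nu_{n-k}\leq R^n$,
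so $\nu_s/\nu_{s-1}\geq R^{-n/k}$ for some $s>n-k$.
A set of rows attaining $\nu_s$ has the required property.

For $i\in S$ there is therefore a vector $c^i$ with $\|c^i\|_2\leq R^{n/k}$, $[Bc^i]_i=1$,
and $[Bc^i]_l=0$ for all other $l\in S$.
Let $v(z)$ be an integer vector nearest to $n\Delta\sum_{i\in S}z_ic^i$.
Rounding changes the value of a row by at most $n\Delta/2$, so $z_i[Bv(z)]_i>0$ for $i\in S$.
Each coordinate of $v(z)$ takes at most $2n^2\Delta R^{n/k}+2\leq4n^2\Delta R^{n/k}$ values.
Let $\hat z$ agree with $z$ outside $S$ and vanish on $S$.
For large $T$ the vectors $v(z)+TB^{-1}\hat z$ form a sign complete set.
There are at most $2^{k-1}$ choices of $\hat z$ and $n$ coordinates, which gives the bound.
\end{proof}

\subsection{Guarded Networks}

Both lower bounds use networks of the following form.
Write the control vector as $u=(y,v^1,\dots,v^k)$, with $y\in\R^k$ and blocks $v^i\in\R^g$.
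Given a nonsingular $g\times g$ matrix $P$, $g\times k$ matrices $C_1,\dots,C_k$,
and a number $M>0$, define the \emph{residuals} and the \emph{guards}
\[
e^i(u)=Pv^i-C_iy,\qquad y_i-M\,\mathbf{1}^{\top}e^i(u),\qquad i=1,\dots,k .
\]
Let $G$ be the square matrix of order $k(g+1)$ whose rows are
the components of the residuals together with the guards.
It is nonsingular, since $Gu=0$ gives first $y=0$ and then $v^i=0$.

When a guard and its residuals are all given the same sign,
the equation $Pv^i=C_iy$ holds up to an error that is small compared with $|y_i|$.
This alone is not enough, since two control vectors could differ by much less than that error.
The next lemma finds many control vectors for which the errors in some blocks
are small compared with every \emph{difference}.

\begin{lemma}
\label{Lemma:Guard}
Let $\mathcal{S}$ be sign complete for $G$ and let $1\leq s<k$.
There are a set $I\subset\{1,\dots,k\}$ of size $s$
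and a set $Y\subset\mathcal{S}$ with $|Y|\geq2^{k-s}/\binom ks$
such that every difference $d=(y,v^1,\dots,v^k)$ of two distinct points of $Y$ satisfies
\begin{equation}
\label{Eq:Guard}
\|Pv^i-C_iy\|<\|y\|/M\qquad\text{for all } i\in I .
\end{equation}
In particular, distinct points of $Y$ have distinct $y$-parts.
\end{lemma}

\begin{proof}
For each $z\in\{-1,1\}^k$ choose $u(z)\in\mathcal{S}$ at which, for every $i$,
the $i^{th}$ guard and all components of $e^i$ have sign $z_i$.
Writing $y(z)$ for its $y$-part, we get
\begin{equation}
\label{Eq:Thin}
z_i\,y_i(z)>M\|e^i(u(z))\|_1\qquad\text{for all } i .
\end{equation}
Let $I(z)$ consist of $s$ indices for which $|y_i(z)|$ is smallest, ties being broken arbitrarily.
Some set $I$ equals $I(z)$ for at least $2^k/\binom ks$ patterns $z$.
At most $2^s$ of these share a restriction to the complement of $I$.
Keep one pattern for each restriction that occurs, and let $Y$ consist of the corresponding $u(z)$.

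Two retained patterns $z\neq\tilde z$ differ at some $l\notin I$.
By (\ref{Eq:Thin}), $y_l(z)$ and $y_l(\tilde z)$ have opposite signs.
Hence for every $i\in I$,
\[
\|y(z)-y(\tilde z)\|\geq|y_l(z)|+|y_l(\tilde z)|
\geq|y_i(z)|+|y_i(\tilde z)|>M\|e^i(u(z)-u(\tilde z))\|_1 . \qedhere
\]
\end{proof}

\subsection{The Exponential Lower Bound}

In the next three lemmas, $N\geq k$ and $\alpha_1,\dots,\alpha_N$ are real numbers
that are algebraically independent over $\mathbb{Q}$.
Extend them to a transcendence basis $\mathcal{T}$ of $\R$ over $\mathbb{Q}$.
The partial derivatives $\partial_j=\partial/\partial\alpha_j$ on $\mathbb{Q}(\mathcal{T})$
extend uniquely to derivations of its algebraic extension $\R$.
They commute, because their commutators are derivations vanishing on $\mathbb{Q}(\mathcal{T})$.
Put
\[
F=\{a\in\R : \partial_1a=\dots=\partial_Na=0\},\qquad
Z_j=\{f\in\mathcal{P}_k : f(\alpha_j)=0\}.
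\]
Then $F$ is a subfield of $\R$.
In Lemmas \ref{Lemma:Wronskian} and \ref{Lemma:Entropy}, subspaces and dimensions are taken over $F$.

The first lemma counts the zeros of a Wronskian, as Guruswami and Kopparty do in \cite{GK}.
Here we also differentiate with respect to the evaluation points,
using a generalized Wronskian of the kind familiar from Roth's work \cite{Roth}.
The resulting loss is only logarithmic in the dimension.

\begin{lemma}
\label{Lemma:Wronskian}
Every $F$-subspace $E\subset\mathcal{P}_k$ of finite dimension $d\geq1$ satisfies
\[
\sum_{j=1}^N\dim(E\cap Z_j)\leq (k-1+\log d)\,d .
\]
\end{lemma}

\begin{proof}
Extend $\partial_1,\dots,\partial_N$ to $\R(\xi)$ by $\partial_j\xi=0$,
and let $\partial_0=\frac{\mathrm{d}}{\mathrm{d}\xi}+\partial_1+\dots+\partial_N$.
The derivations $\partial_0,\dots,\partial_N$ commute and map $\mathcal{P}_k$ into itself.
Their common kernel in $\R(\xi)$ is $F$, and
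\begin{equation}
\label{Eq:Tangent}
\partial_i(\xi-\alpha_j)=0\qquad\text{for } 0\leq i\leq N,\ 1\leq j\leq N,\ i\neq j .
\end{equation}
Let $\mathbf{f}=(f_1,\dots,f_d)$ be a basis of $E$.
For each multi-index $\mu=(\mu_0,\dots,\mu_N)$ consider the row
$\partial^\mu\mathbf{f}\in\R(\xi)^d$.

These rows span $\R(\xi)^d$ over $\R(\xi)$.
Otherwise, choose a nonzero $c\in\R(\xi)^d$ of smallest support with
$\partial^\mu\mathbf{f}\cdot c=0$ for all $\mu$, scaled so that one entry is $1$.
Differentiating these equations shows that each $\partial_ic$ satisfies them too.
Its support is smaller, so $\partial_ic=0$ for all $i$.
Then $c\in F^d$ and $\mathbf{f}\cdot c=0$, contradicting independence.

Order the multi-indices by total degree and then lexicographically.
Let $\mathcal{M}$ be the set of $\mu$ whose row is not
an $\R(\xi)$-linear combination of earlier rows.
These rows form a basis, so $|\mathcal{M}|=d$.
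If $\mu\notin\mathcal{M}$, applying $\partial_i$ to such a combination shows that
$\mu$ with its $i^{th}$ entry increased by one is not in $\mathcal{M}$ either.
So $\mathcal{M}$ is closed under decreasing entries.
A member with $r$ nonzero entries thus forces $d\geq2^r$.
With $m_j=|\{\mu\in\mathcal{M}:\mu_j>0\}|$, it follows that
\begin{equation}
\label{Eq:Downset}
\sum_{j=1}^N m_j\leq d\log d .
\end{equation}

The determinant $\Phi=\det(\partial^\mu\mathbf{f})_{\mu\in\mathcal{M}}$
is a nonzero polynomial of degree at most $(k-1)d$.
Fix $j$ and let $d_j=\dim(E\cap Z_j)$.
A change of basis of $E$ multiplies $\Phi$ by a nonzero element of $F$,
so we may assume that $f_1,\dots,f_{d_j}$ are divisible by $\xi-\alpha_j$.
By (\ref{Eq:Tangent}), the same is true of the first $d_j$ entries of every row with $\mu_j=0$.
Each term in the expansion of $\Phi$ therefore has at least $d_j-m_j$ factors
that vanish at $\alpha_j$.
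Counting the roots of $\Phi$ gives $\sum_j(d_j-m_j)\leq(k-1)d$,
and (\ref{Eq:Downset}) completes the proof.
\end{proof}

The passage from dimensions to entropies is an instance of the discrete entropic
Brascamp--Lieb inequality \cite{CDKSY,CCE,BCDZ}.
We include a short proof of the case we need.

\begin{lemma}
\label{Lemma:Entropy}
Let $L\geq1$ be an integer and put $\kappa=N-k+1-\log L$.
Every random $f\in\mathcal{P}_k$ taking at most $L$ values satisfies
\[
\sum_{j=1}^N H(f(\alpha_j))\geq\kappa H(f).
\]
\end{lemma}

\begin{proof}
Let $E_0$ be the $F$-span of the values of $f$, so that $\dim E_0\leq L$.
By Lemma \ref{Lemma:Wronskian},
\begin{equation}
\label{Eq:Dimension}
\sum_j\dim\big(E/(E\cap Z_j)\big)\geq\kappa\dim E\qquad\text{for every subspace } E\subset E_0 .
\end{equation}
Call a function $h$ on the subspaces of $E$ admissible if it is nonnegative,
takes finitely many values, vanishes at $E$, and satisfies
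$h(K)+h(K')\geq h(K\cap K')+h(K+K')$.
We claim that for every subspace $E\subset E_0$ and every admissible $h$,
\begin{equation}
\label{Eq:Claim}
\sum_j h(E\cap Z_j)\geq\kappa\,h(0).
\end{equation}
This is trivial for $E=0$, and we argue by induction on $\dim E$.
Let $c\geq0$ be the minimum of $h(K)/\dim(E/K)$ over proper subspaces $K$, attained at $E'$.
The function $\tilde h(K)=h(K)-c\dim(E/K)$ is nonnegative, satisfies the same submodular inequality,
and vanishes at $E'$.
Hence it is admissible on $E'$, and $\tilde h(K)\geq\tilde h(K\cap E')$ for all $K\subset E$.
By (\ref{Eq:Dimension}) and the induction hypothesis,
\[
\sum_j h(E\cap Z_j)\geq c\kappa\dim E+\sum_j\tilde h(E'\cap Z_j)
\geq\kappa\big(c\dim E+\tilde h(0)\big)=\kappa\,h(0).
\]

Now take $E=E_0$ and $h(K)=H(f \bmod K)$.
The classes of $f$ modulo $K$ and modulo $K'$ together determine its class modulo $K\cap K'$,
and each of them determines its class modulo $K+K'$.
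So $h$ is admissible by submodularity of entropy.
Since $h(E_0\cap Z_j)=H(f(\alpha_j))$ and $h(0)=H(f)$, the lemma follows from (\ref{Eq:Claim}).
\end{proof}

Lemma \ref{Lemma:Guard} yields only approximate equations,
so we need a version of Lemma \ref{Lemma:Entropy} that tolerates small relative errors.
Let $V=\{(f(\alpha_1),\dots,f(\alpha_N)):f\in\mathcal{P}_k\}\subset\R^N$.

\begin{lemma}
\label{Lemma:Robust}
Let $L$ and $\kappa$ be as in Lemma \ref{Lemma:Entropy}.
There is an $\epsilon>0$ with the following property.
Suppose that $Y\subset\R^N$, $1\leq|Y|\leq L$,
and every difference $d$ of two points of $Y$ is within distance $\epsilon\|d\|$ of $V$.
Then a uniformly random point $\eta$ of $Y$ satisfies
\[
\sum_{j=1}^N H(\eta_j)\geq\kappa\log|Y| .
\]
\end{lemma}

\begin{proof}
Keeping $\kappa$ fixed, we show by induction on $r\leq L$
that some $\epsilon$ works for all sets of size at most $r$.
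The case $r=1$ is trivial.
Suppose that $\epsilon_0$ works for sizes below $r$, but that there are counterexamples
$Y_t=\{a_t^1,\dots,a_t^r\}$ with tolerances $\epsilon_t\to0$, all at most $\epsilon_0$.
Translate and rescale so that $a^1_t=0$ and $Y_t$ has diameter $1$.
Pass to a subsequence along which every $a_t^\nu$ converges to a limit $a^\nu$
and the set of equalities $[a_t^\nu]_j=[a_t^{\nu'}]_j$ does not depend on $t$.
The limits lie in $V$ and are not all equal.

Fix $t$ in the subsequence, choose $\nu$ uniformly, and put $\eta=a_t^\nu$ and $\bar\eta=a^\nu$.
Equal coordinates have equal limits, so $\bar\eta_j$ is a function of $\eta_j$. Therefore
\[
H(\eta_j)=H(\bar\eta_j)+H(\eta_j\mid\bar\eta_j)\geq H(\bar\eta_j)+H(\eta_j\mid\bar\eta).
\]
Lemma \ref{Lemma:Entropy} applies to $\bar\eta$.
Given $\bar\eta$, the point $\eta$ is uniform on a proper subset of $Y_t$,
to which the induction hypothesis applies.
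Summing over $j$ gives
\[
\sum_jH(\eta_j)\geq\kappa H(\bar\eta)+\kappa H(\eta\mid\bar\eta)=\kappa\log r ,
\]
so $Y_t$ is not a counterexample.
\end{proof}

We can now assemble the first theorem.

\begin{proof}[Proof of Theorem \ref{Thm:General}]
Part (a) follows from Lemma \ref{Lemma:Upper}, since $2^{3/2}<3$.
Part (b) is trivial for $n<56$.
Otherwise let $s=\lfloor n/56\rfloor$, $k=7s$, $g=7$ and $L=3^s$.
Attach algebraically independent real numbers to the $k(g+1)=56s$ coordinates
of $(y,v^1,\dots,v^k)$.
A polynomial in $\mathcal{P}_k$ is determined by its values $y$ at the first $k$ of these numbers.
Its values at the numbers attached to block $i$ are thus $A_iy$, for a real $g\times k$ matrix $A_i$.

For a set $I$ of $s$ blocks, let $J(I)$ consist of the coordinates of $y$ and of the blocks in $I$.
Then $|J(I)|=14s$.
Choose one $\epsilon>0$ for which Lemma \ref{Lemma:Robust} holds, with $N=14s$,
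for each of the finitely many sets $J(I)$.
Choose rational matrices $C_i$ with $\|(C_i-A_i)y\|\leq\epsilon\|y\|/2$ for all $y$,
an integer $M\geq2/\epsilon$, and let $P$ be the identity.
Let $G$ be the resulting guarded matrix.

Suppose that $\U_1\times\dots\times\U_{56s}$ is sign complete for $G$,
and apply Lemma \ref{Lemma:Guard}.
Since $\binom{7s}{s}\leq(7^7/6^6)^s<18^s$, we obtain $I$ and a set $Y$ with
$|Y|\geq(64/18)^s\geq L$.
Discard points until $|Y|=L$.
By (\ref{Eq:Guard}), every difference $(y,v^1,\dots,v^k)$ of points of $Y$ satisfies
$\|v^i-A_iy\|\leq\epsilon\|y\|$ for $i\in I$.
So the restriction of $Y$ to $J(I)$ has $L$ points
and satisfies the hypothesis of Lemma \ref{Lemma:Robust}.
As entropy is at most the logarithm of the number of values,
\[
\sum_{j\in J(I)}\log|\U_j|\geq(7s+1-s\log3)\,s\log3>8.5\,s^2 .
\]
Hence $\beta(G)\geq8s^2$ and $\log\lambda(G)\geq8.5s/14\geq0.6s\geq n/100-1$.
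Finally, multiply $G$ by a positive integer to clear denominators,
and take the direct sum with an identity matrix to reach order $n$.
Neither step decreases $\lambda$ or $\beta$.
\end{proof}

\subsection{Networks with Unit Coefficients}

To bound the coefficients we replace the generic code by explicit linear forms.
Let $k\geq3$, let $Q=4k^2$, and let $q$ be the least prime with $q\geq72k^3\log k$.
For $\tau\in\{0,\dots,q-1\}$ and $y\in\R^k$ put
\[
\omega_{\tau,l}=Q^{(\tau l \bmod q)},\qquad
\phi_\tau(y)=\sum_{l=1}^k\omega_{\tau,l}\,y_l,\qquad
\psi_\tau(y)=\sum_{l=1}^k l\,\omega_{\tau,l}\,y_l .
\]
The idea is to attach a few scales to each letter,
so that the distance between two letters is close to a scale of one of them.
This is the device of 2-hop distance labels \cite{CHKZ}.
For a suitable $\tau$, the weights move the scales of different coordinates apart,
which prevents cancellation.

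\begin{lemma}
\label{Lemma:Separation}
Let $\U\subset\R$ with $|\U|<2^k$, and let $Y\subset\U^k$ be nonempty.
There are a $\tau$ and a set $Y'\subset Y$ with $|Y'|\geq2^{-k/4-1}|Y|$
such that every difference $d$ of two points of $Y'$ satisfies
\[
\max\{|\phi_\tau(d)|,|\psi_\tau(d)|\}\geq\|d\|/(4k).
\]
\end{lemma}

\begin{proof}
Arrange the letters as the nodes of a binary search tree,
with the root at depth $0$ and all depths less than $k$.
A \emph{label} of $y\in Y$ is a pair $(l,h)$ such that the letter $y_l$
has a proper ancestor $a$ at depth $h$.
The \emph{length} of the label is $|y_l-a|>0$ and its \emph{side} is the sign of $y_l-a$.
There are at most $k^2$ possible pairs $(l,h)$.
Given $\tau$, the \emph{level} of the label is
\[
\lfloor\log_Q(\omega_{\tau,l}|y_l-a|)\rfloor=\lfloor\log_Q|y_l-a|\rfloor+(\tau l \bmod q).
\]
Call the label \emph{crowded} if $y$ has a label $(l',h')$ with $l'\neq l$
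whose level differs from it by at most one.

Two given labels with $l\neq l'$ crowd each other only if $\tau(l-l')$
lies in one of three residue classes modulo $q$.
As $q>k$ is prime, this happens for at most three values of $\tau$.
So there is a $\tau$ for which the average number of crowded labels over $Y$
is at most $3k^4/q\leq k/(24\log k)$.
At least half of the points of $Y$ then have at most $k/(12\log k)$ crowded labels.
For each such point, record its crowded labels and their sides.
Since $2k^2+1\leq k^3$, the number of possible records is at most
\[
(2k^2+1)^{k/(12\log k)}\leq2^{k/4}.
\]
Let $Y'$ be a largest set of these points with a common record.

Take distinct $y,\tilde y\in Y'$, and put $d=y-\tilde y$ and $T_l=\omega_{\tau,l}|d_l|$.
For each $l$ with $d_l\neq0$, let $a$ be the lowest common ancestor of $y_l$ and $\tilde y_l$,
and let $h$ be its depth.
The letter $a$ lies weakly between $y_l$ and $\tilde y_l$.
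Hence one of $y,\tilde y$ has $(l,h)$ as a label with length in $[|d_l|/2,|d_l|]$,
and we assign $l$ to that point.
This label is not crowded.
If it were, the common record would put $y_l$ and $\tilde y_l$ strictly on the same side of $a$.

Two indices assigned to the same point therefore have labels whose levels differ by at least two,
and so the corresponding numbers $T_l$ differ by a factor greater than $Q/2$.
Let $T=\max_lT_l\geq\|d\|$, attained at $l_1$.
As there are only two points, there is an $l_2\neq l_1$
such that $T_l\leq2T/Q$ for all $l\notin\{l_1,l_2\}$. Then
\[
|\psi_\tau(d)-l_2\phi_\tau(d)|=\Big|\sum_l(l-l_2)\,\omega_{\tau,l}\,d_l\Big|
\geq T-k^2\cdot\frac{2T}{Q}=\frac T2 .
\]
The left side is at most $2k\max\{|\phi_\tau(d)|,|\psi_\tau(d)|\}$, which proves the lemma.
\end{proof}

Large coefficients in a few rows can be removed by the usual device of carry variables.

\begin{lemma}
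\label{Lemma:Split}
Let $G$ be a nonsingular integer matrix of order $n_0$
with entries of absolute value at most $\Delta$,
in which all but at most $k$ rows have unit coefficients.
There is a nonsingular matrix $B$ with unit coefficients, of order at most $n_0+2k\log\Delta$,
such that $\lambda(B)\geq\lambda(G)$.
\end{lemma}

\begin{proof}
Take a row $a$ with $\|a\|\geq2$ and write $a=a^0+2a^1$,
where $a^1$ is $a/2$ rounded toward zero and $a^0$ has unit coefficients.
Add two arcs $c,\tilde c$ and replace the row $a\cdot u$ by the three rows
\[
a^1\cdot u-c,\qquad c-\tilde c,\qquad a^0\cdot u+c+\tilde c .
\]
Their sum with weights $2,1,1$ is $a\cdot u$.
If all three have the same sign, then $a\cdot u$ has that sign, so $\lambda$ does not decrease.
If all rows of the new matrix vanish, then $u=0$ and hence $c=\tilde c=0$,
so the new matrix is nonsingular.
The last two rows have unit coefficients, and the first has norm $\lfloor\|a\|/2\rfloor$.
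At most $\log\Delta$ such steps are needed for each of the $k$ rows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Unit}]
Part (a) is Lemma \ref{Lemma:UpperBounded} with $k=\lceil\sqrt{n\log R}\,\rceil$.

For (b), let $k$ be large and put $b=\lceil\log(kQ^q)\rceil$.
By Bertrand's postulate, $q=O(k^3\log k)$ and $b=O(k^3\log^2k)$.
Each of the $2q$ forms $\chi\in\{\phi_\tau,\psi_\tau\}$
has positive integer coefficients below $2^b$.
We may thus write $\chi(y)=\sum_{l,t}\chi_{l,t}\,2^ty_l$ with $\chi_{l,t}\in\{0,1\}$,
where $1\leq l\leq k$ and $0\leq t<b$.
Build a guarded matrix $G$ with $k$ identical blocks.
A block has the $g=kb+2q$ arcs $v_{l,t}$ and $v_\chi$, and its residuals are
\[
v_{l,t}-y_l-\sum_{t'<t}v_{l,t'},\qquad v_\chi-\sum_{l,t}\chi_{l,t}\,v_{l,t}.
\]
These have unit coefficients, and $P$ is triangular with ones on the diagonal.
Take $M=4k^22^b$.
If all residuals of a block are at most $\delta$ in absolute value,
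induction on $t$ gives $|v_{l,t}-2^ty_l|\leq2^t\delta$, and therefore
\begin{equation}
\label{Eq:Circuit}
|v_\chi-\chi(y)|\leq\big(1+k(2^b-1)\big)\delta\leq k2^b\delta .
\end{equation}

Let $\U^{k(g+1)}$ be sign complete for $G$, with $|\U|<2^k$.
Lemma \ref{Lemma:Guard} with $s=1$ gives one block
and at least $2^{k-1}/k$ control vectors with distinct $y$-parts.
Apply Lemma \ref{Lemma:Separation} to these $y$-parts.
We obtain a $\tau$ and retain at least $2^{3k/4-2}/k$ of the vectors.
Consider the difference of two distinct retained vectors,
with $y$-part $y$ and entries $v_\chi$ in the chosen block.
By (\ref{Eq:Guard}) and (\ref{Eq:Circuit}), $|v_\chi-\chi(y)|<\|y\|/(4k)$ for every $\chi$.
By Lemma \ref{Lemma:Separation}, $v_{\phi_\tau}$ and $v_{\psi_\tau}$ cannot both be zero.
The retained vectors are thus distinguished by two of their coordinates, and
\[
|\U|^2\geq2^{3k/4-2}/k .
\]
It follows that $\lambda(G)\geq2^{k/3}$ for all large $k$.

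Only the $k$ guards fail to have unit coefficients,
and their entries are at most $Mg+1$ in absolute value.
Lemma \ref{Lemma:Split} yields a nonsingular matrix with unit coefficients,
with $\lambda\geq2^{k/3}$, of order at most
\[
k(g+1)+2k\log(Mg+1)=O(k^5\log^2k).
\]
For large $n$, choose $k$ to be a sufficiently small constant times $(n/\log^2n)^{1/5}$,
rounded down, and pad with an identity matrix.
The remaining values of $n$ are covered by decreasing $c$, since $\lambda(B)\geq2$ always.
\end{proof}

\section{Discussion}
\label{Sec:Discussion}

We now compare hyperboxes with other invariant sets,
and place the results next to related work on threshold gates and codes.

\subsection{Connections to Smooth Invariant Sets}

The lower bounds concern invariance of the hyperbox itself, including its vertices.
They disappear when the corners are rounded, by however small a proportion.
The argument is the greedy one familiar from balancing games \cite{Spencer},
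and we record it for comparison.

\begin{proposition}
\label{Prop:Ball}
Under (A1) there is an integer $K$ such that, with $\U=\{-K,K\}$ and any $2\leq\rho<\infty$,
all sufficiently large $\ell_\rho$ balls centered at the origin
are robustly control invariant and robustly globally attractive.
\end{proposition}

\begin{proof}
By (A1) there is a $\sigma>0$ with $\|B^\top\gamma\|_1\geq\sigma\|\gamma\|_1$ for all $\gamma$.
Take $K\sigma\geq1+\max_w\|Dw\|$.
For $x\neq0$, the gradient $\gamma(x)$ of $\|x\|_\rho$ has dual norm one, so $\|\gamma(x)\|_1\geq1$.
Let $u_j=-K$ if $[B^\top\gamma(x)]_j\geq0$ and $u_j=K$ otherwise.
Then $\gamma(x)^\top(Bu-Dw)\leq-1$ for all $w$.
The increments $Bu-Dw$ have $\ell_\rho$ norm at most some $C$,
and $\gamma$ is continuous and homogeneous of degree zero.
Hence there is an $R_0$ such that $\|x\|_\rho$ drops by at least $1/2$ whenever $\|x\|_\rho\geq R_0$.
Every radius of at least $R_0+C$ has the stated properties.
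\end{proof}

\subsection{Connections to Threshold Gates}

Regard the rows of $B$ as $n$ linearly independent points and $u$ as a weight vector.
Then $\lambda(B)$ is the least number of distinct weight values
with which homogeneous threshold gates shatter the points.
Theorem \ref{Thm:General} says that this number can be exponential.

The classical bounds measure something different.
Building on H\aa stad \cite{Hastad}, Alon and V\~u \cite{AV} constructed nonsingular
$n\times n$ matrices with entries $\pm1$ whose inverse has an entry
of absolute value $n^{(1/2+o(1))n}$.
Suppose that this entry lies in row $j$, and let $z$ be a sign pattern of that row.
An integer vector $u$ with $z_i[Bu]_i>0$ for all $i$ has $u_j\geq\sum_i|[B^{-1}]_{ji}|$,
and the pattern $-z$ forces a letter that is just as negative.
An alphabet of \emph{consecutive} integers thus needs $n^{(1/2-o(1))n}$ letters for these networks.
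By Theorem \ref{Thm:Unit}(a), $2^{O(\sqrt{n\log n})}$ unevenly spaced letters suffice for them.

\subsection{Connections to List Recovery}

Suppose that $L$ distinct polynomials in $\mathcal{P}_k$ take at most $r$ values
at each of $N\geq k$ algebraically independent real points.
Lemma \ref{Lemma:Entropy} gives
\[
(N-k+1-\log L)\log L\leq N\log r .
\]
For constant $L$ and large $N$ this is the zero-error list recovery tradeoff
found over finite fields in \cite{BCDZ}.
The inequality above remains useful when $L$ is exponential in $N-k$,
which is the range that Theorem \ref{Thm:General} requires.
We make no claim about finite fields.

\section{Illustrative Examples}
\label{Sec:Examples}

The theorems describe the worst case.
The following two networks show that structure can make the alphabet much smaller.

\subsection{A Serial Supply Chain}

Let $[Bu]_i=u_i-u_{i+1}$ for $i=1,\dots,n$, with $u_{n+1}=0$.
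Raising all stocks requires $u_1>\dots>u_n>0$,
and lowering them all requires $u_1<\dots<u_n<0$.
So at least $2n$ letters are needed.
The choice $u_i=z_i(n+1-i)$ realizes every sign pattern $z$.
Hence $\lambda(B)=2n$, and $\beta(B)=n$ meets the counting bound.

\subsection{A Six Node Production Network}

The production example of \cite{TB} has ten arcs and $\W=\{20,\dots,40\}$,
and is treated there with the $401$ letters $0,\dots,400$.
Its disturbances have a fixed sign at each node, so we check (\ref{Eq:TB}) directly.
With $u_5=\dots=u_8=0$, the increments at the two raw material nodes are
\[
u_1-(2u_3+u_4+3u_9+u_{10})+w_1,\qquad u_2-(u_3+2u_4+u_9+3u_{10})+w_2,
\]
and those at the product nodes are $u_3-w_3$, $u_4-w_4$, $u_9-w_5$ and $u_{10}-w_6$.
Set each of $u_3,u_4,u_9,u_{10}$ to $41$ to raise its product, or to $6$ to lower it.
Both sums in parentheses then lie in $[42,287]$.
Setting $u_1$ or $u_2$ to $268$ gives an increment of at least $1$,
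and setting it to $0$ gives an increment of at most $-2$.
Thus (\ref{Eq:TB}) holds strictly,
and the four letters $\{0,6,41,268\}$ admit an invariant and attractive hyperbox.

\section{Conclusions \& Future Work}
\label{Sec:Conclusions}

For full rank networks whose nodes are all disturbed in both directions,
an invariant hyperbox requires $2^{\Theta(n)}$ letters, or $\Theta(n^2)$ actuator bits,
in the worst case.
With unit coefficients the worst case number of letters is superpolynomial and subexponential.

Two gaps remain.
We have located the constant in the exponent of Theorem \ref{Thm:General}
only between $1/100$ and $1/2$,
and the power of $n$ in Theorem \ref{Thm:Unit} only between $1/5$ and $1/2$.
It would also be useful to know what happens when each arc involves a bounded number of nodes,
and how much storage is needed when the alphabet is as small as possible.

\end{document}
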